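# Hull Dimension of the Bernoulli Raptor Pre-Code: An Asymptotic Formula at Constant Degree and the LCD Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. analyse Raptor codes whose binary pre-code is generated by $[I\,|\,P]$, where $P$ has independent Bernoulli($\eta$) entries. One of their proofs assumes that the pre-code and its dual together span the whole space. The number of missing dimensions is the dimension $\nu$ of the hull, the intersection of the two codes. We study $\nu$ as the length $n$ grows and the rate tends to a limit in $(0,1)$.

If $n\eta$ tends to a positive constant, then $\nu/n$ converges in probability to an explicit positive limit, which fails to be analytic along an explicit curve. At rate $1/2$ this transition occurs at mean degree $1.4344\ldots$, and the same formula gives the nullity over $GF(2)$ of $I+A$ for a sparse Erdős–Rényi graph with adjacency matrix $A$. If $n\eta-\ln n-\ln\ln n$ has a limit in $(-\infty,+\infty]$ and $\eta$ is bounded away from $1$, then $\nu$ converges in law to a Poisson variable plus an independent variable with Sendrier's hull distribution.

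## I. Introduction

A Raptor code is an LT code applied to the output of a pre-code [1]. Its performance under maximum-likelihood (ML) erasure decoding is governed by the rank of a random binary matrix. Wang, Mao, Lin, Ding, Liang, Ge and Lin [2] studied this performance for the $(n,k,\eta)$ pre-code, a systematic code whose parity part $P$ has independent Bernoulli($\eta$) entries. Bounds for general pre-codes were later obtained in [3].

Appendix A of [2] places the generator matrix beside the transposed parity-check matrix,
$$
M=\begin{pmatrix} I_k & P\\ P^T & I_{n-k}\end{pmatrix},\tag{1}
$$
and takes $M$ to have rank $n$. Over $GF(2)$ this can fail. For the $(21,20,\eta)$ codes simulated in [2], it fails whenever the single column of $P$ has odd weight, which is about half of the time. The lemma being proved there is nevertheless true (see Section II). The step does, however, raise a natural question: *what is the rank of $M$?*

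The kernel of $M$ is the hull of the pre-code. Codes with zero hull are Massey's linear complementary dual (LCD) codes [4]. The hull dimension also determines $\operatorname{rank}(HH^T)$ for a parity-check matrix $H$, which is the entanglement cost of the associated quantum code [5]. Sendrier [6] found its limit law for uniformly random codes. We know of no corresponding result for sparse ensembles.

Existing results on sparse random matrices do not answer the question.

- The rank formula of Coja-Oghlan et al. [7] concerns matrices without a symmetry constraint.
- The rank of a sparse random graph was found over the reals by Bordenave, Lelarge and Salez [8], refined by Glasgow et al. [9], and extended to all fields by van der Hofstad, Müller and Zhu [10]. These results require a zero diagonal, and their leading term is given by Karp–Sipser leaf removal [11]. The matrix $M$ has unit diagonal, so its kernel is an eigenspace for a nonzero eigenvalue of a graph.
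- Over the reals, Salez [12] gave a structural formula for the mass of a nonzero eigenvalue, and remarked that a general explicit expression is unlikely. His spectral method is unavailable over $GF(2)$.
- At density of order $(\ln n)/n$, Jung, Lee and Yu [13] found the universality threshold for the classical symmetric model. That model does not have the fixed diagonal blocks of (1).

For pre-codes whose rate tends to a limit in $(0,1)$, we prove the following.

- At constant mean degrees, the hull dimension obeys a law of large numbers with an explicit limit (Theorem 4). The limit has a phase transition along an explicit curve.
- The same proof gives the limiting nullity over $GF(2)$ of $I+A$ for $G(n,c/n)$ (Corollary 7). This is the matrix of the game Lights Out, which was studied numerically on dense random graphs in [14].
- For $1/n\le\eta\le\eta_0<1$, the LCD property has its threshold at $n\eta=\ln n+\ln\ln n$. We find the limit law of the hull dimension in the critical window and above it (Theorem 8). Above the window, $M$ is invertible with limiting probability $0.4194\ldots$

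Our lower bound on the hull dimension follows the combinatorial form of Salez's formula. Our upper bound uses pinning, taken from [7], and adds vertices one at a time, as in [10]. The new step avoids identifying the fraction of coordinates on which the hull is supported. We only confine that fraction to an interval, and then add source and check vertices at relative speeds for which the unknown terms cancel.

Section II sets up the model and a recursion on trees. Section III proves matching lower and upper bounds at constant degree, and Section IV treats larger densities. Section V gives numerical values and Section VI concludes. Two technical lemmas are proved in the appendices.

## II. An Introduction to the Hull of the Pre-Code

All linear algebra is over $GF(2)$. Put $h=n-k$, and let $P$ be a $k\times h$ matrix with independent Bernoulli($\eta$) entries. The pre-code $\mathcal C$ is the column space of $G=[I_k\,|\,P]^T$, and it is also the kernel of $H=[P^T\,|\,I_h]$.

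For an LT matrix $G^{\rm LT}$, the stacked matrix $(G^{\rm LT};H)$ therefore has kernel $\ker G^{\rm LT}\cap\mathcal C$. This is zero exactly when $G^{\rm LT}G$ has rank $k$. Thus Lemma 1 of [2] holds for every $P$.

Since $M=(G^T;H)$, we have
$$
\ker M=\mathcal C^\perp\cap\mathcal C .
$$
We write $\nu=\dim\ker M$.

For any graph with adjacency matrix $A$, put $M=I+A$. The matrix (1) arises from the bipartite graph $\Gamma$ with $k$ *sources*, $h$ *checks* and biadjacency matrix $P$. A vertex $v$ is *free* in a space of vectors if some vector $x$ of the space has $x_v=1$. We write $1_N$ for the indicator vector of a set $N$, and $e_v=1_{\{v\}}$.

**Lemma 1.** *Add to a graph a vertex $v$ with neighbour set $N$. Let $\mathcal K$ and $\mathcal K^+$ be the spaces of kernel vectors, before and after the addition, that vanish on a given set of "pinned" vertices. Then*
$$
\dim\mathcal K^+-\dim\mathcal K=\mathbb 1\{v\text{ is free in }\mathcal K^+\}-\mathbb 1\{1_N\not\perp\mathcal K\}.
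$$

*Proof.* Deleting the coordinate $v$ identifies $\{x\in\mathcal K^+:x_v=0\}$ with $\{x\in\mathcal K:1_N\cdot x=0\}$. ∎

We next describe what a bounded neighbourhood reveals about a vertex. Suppose the ball of radius $\ell$ around $o$ induces a tree. Give the vertices at depth $\ell$ the label $*$, meaning undetermined. Working towards $o$, give each other vertex the label

- $0$, if some child has label $\infty$;
- $*$, if no child has label $\infty$ and some child has label $*$;
- $1$, if all children have labels in $\{0,1\}$ and an even number of them have label $1$;
- $\infty$, if all children have labels in $\{0,1\}$ and an odd number of them have label $1$.

The result at $o$ is its *$\ell$-label*. If the ball is not a tree, the $\ell$-label is $*$. This rule is a binary analogue of the resolvent recursion used in [8], [12].

**Lemma 2.** *If $o$ has $\ell$-label $\infty$, then some $\xi\in\ker M$ supported in the ball has $\xi_o=1$. If $o$ has $\ell$-label $0$ or $1$, then $o$ is not free in $\ker M$.*

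*Proof.* For each $v$ in the ball with label other than $*$, we construct a vector $\xi^v$ supported in the subtree of $v$ at depths below $\ell$. The vector $M\xi^v$ vanishes at all proper descendants of $v$, and
$$
\big(\xi^v_v,\,(M\xi^v)_v\big)=(0,1),\ (1,1),\ (1,0)\quad\text{for the labels }0,\ 1,\ \infty\text{ respectively}.
$$
For label $0$, take $\xi^v=\xi^u$, where $u$ is a child labelled $\infty$. For label $1$ or $\infty$, take $\xi^v=e_v+\sum_u\xi^u$, summed over all children. The stated properties follow by induction.

At the root, label $\infty$ gives $M\xi^o=0$. Labels $0$ and $1$ give $M\xi^o=e_o$, and then $x_o=x^TM\xi^o=0$ for every $x\in\ker M$. ∎

Now let $\eta\to0$, $k\eta\to c$ and $h\eta\to c'$, where $\theta=(c,c')\in(0,\infty)^2$. We use the standard local convergence of $\Gamma$ [15, Ch. 3]. For fixed $\ell$, the empirical law of the radius-$\ell$ balls around sources, or around checks, converges in probability to the corresponding law on a two-type Galton–Watson tree. In this tree a source has Poisson($c'$) check children, and a check has Poisson($c$) source children.

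Let $p_0,p_1,p_\infty,p_*$ be the label probabilities of a source, and use primes for checks. *Every formula below also holds with primed and unprimed symbols exchanged.* Put
$$
s=cp_\infty,\qquad t=cp_1,\qquad \sigma=cp_*,\qquad w=c(1-p_0)=s+t+\sigma .
$$
By Poisson thinning, one step of the labelling rule is the map
$$
p_0\leftarrow1-e^{-s'},\qquad p_1\leftarrow e^{-w'}\cosh t',\qquad p_\infty\leftarrow e^{-w'}\sinh t'.\tag{2}
$$
Consequently
$$
p_*\leftarrow e^{-s'}(1-e^{-\sigma'}).\tag{3}
$$

Let $\Delta$ be the set of nonnegative vectors $(p_0,p_1,p_\infty,p'_0,p'_1,p'_\infty)$ with $p_*,p'_*\ge0$. The map (2) preserves $\Delta$ and is coordinatewise nondecreasing. Its iterates from zero are the laws of the $\ell$-labels on the tree, and they increase to its least fixed point $f(\theta)\in\Delta$. Unless stated otherwise, all symbols now refer to $f(\theta)$. Define
$$
\boxed{\;\Psi(c,c')=s+s'+w+w'+sw'+s'w-tt'-c-c'\;}\tag{4}
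$$
and let $\mathcal S=\{\theta:p_*>0\}$. By (3), $p_*>0$ if and only if $p'_*>0$.

**Lemma 3.**

*(a) The function $f$ is continuous on $(0,\infty)^2$. The set $\mathcal S$ is open and contained in $\{cc'>1\}$, and $f$ is real-analytic on $\mathcal S$.*

*(b) We have $\theta\notin\mathcal S$ if and only if there are $t,t'>0$ for which*
$$
s=t\tanh t',\qquad w=s+t,\qquad c=we^{s'}\tag{5}
$$
*and their primed versions hold with $ww'\le1$. These numbers are then those of $f(\theta)$.*

*(c) Along any $C^1$ curve on which $f$ is $C^1$,*
$$
d\Psi=(p_\infty-p_0)\,dc+(p'_\infty-p'_0)\,dc'.
$$

*(d) The function $\Psi$ is not real-analytic at any point of the curve given by (5) and $ww'=1$.*

*Proof.* See Appendix A. ∎

## III. Hull Dimension at Constant Degree

**Theorem 4.** *Let $\eta\to0$, $k\eta\to c$ and $(n-k)\eta\to c'$, with $c,c'\in(0,\infty)$. Then the hull dimension of the $(n,k,\eta)$ pre-code satisfies*
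$$
\frac{\nu}{n}\longrightarrow\frac{\Psi(c,c')}{c+c'}\qquad\text{in probability}.
$$
*The limit is positive and continuous in $(c,c')$. It is not analytic at any point of the curve parametrized by (5) with*
$$
tt'(1+\tanh t)(1+\tanh t')=1 .
$$

Lemma 3 gives the continuity and the failure of analyticity. Positivity will follow from the convergence, because each isolated edge contributes one dimension and there are about $cc'e^{-c-c'}/\eta$ of them.

By Lemma 1, adding or deleting a vertex changes $\nu$ by at most one. Changing one row of $P$ therefore changes $\nu$ by at most two, and the bounded differences inequality gives
$$
\Pr[|\nu-E\nu|\ge y]\le2e^{-y^2/(2k)} .
$$
For the same reason, replacing $k$ and $h$ by independent Poisson variables $K$ and $K'$ with means $c/\eta$ and $c'/\eta$ changes $E\nu$ by $o(1/\eta)$. We work in this Poisson model for the rest of the section. It remains to show that $\eta E\nu\to\Psi(c,c')$.

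### A. Lower Bound on the Hull Dimension

**Lemma 5.** $\liminf\eta E\nu\ge\Psi(c,c')$.

*Proof.* Let $U$ be any vertex set. Write $\deg_Uv$ for the number of neighbours of $v$ in $U$, and $\partial U$ for the set of vertices outside $U$ with a neighbour in $U$. On vectors supported in $U$, impose the following equations:

- $x_u=x_v$ for every edge $uv$ inside $U$;
- $x_v=0$ for every $v\in U$ with $\deg_Uv$ even;
- $(Mx)_v=0$ for every $v\in\partial U$.

Every solution has $(Mx)_v=(1+\deg_Uv)x_v=0$ for $v\in U$, so it lies in $\ker M$. Counting variables and equations gives $\nu\ge\sum_v\chi_U(v)$, where
$$
\chi_U(v)=\mathbb 1\{v\in U\}\Big(1-\tfrac12\deg_Uv-\mathbb 1\{\deg_Uv\text{ even}\}\Big)-\mathbb 1\{v\in\partial U\}.
$$

Apply this to the set $U_\ell$ of vertices with $\ell$-label $\infty$. The value $\chi_{U_\ell}(v)$ depends only on the ball of radius $\ell+1$, and its absolute value is at most $1+\deg v$. Degrees have bounded second moments, so local convergence yields
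$$
\liminf\eta E\nu\ge c\,E\chi_{U_\ell}(o)+c'E\chi_{U_\ell}(o'),\tag{6}
$$
where $o$ and $o'$ are a source root and a check root of the Galton–Watson tree.

On a tree, increasing $\ell$ can only replace $*$ by another label. Each label therefore stabilizes, and the limiting labels obey the same rule. Let $U=\bigcup_\ell U_\ell$. By dominated convergence, (6) holds with $U$ in place of $U_\ell$.

For adjacent $u$ and $v$, let $m_{u\to v}$ be the limiting label of $u$ after the edge $uv$ is removed. A vertex $v$ lies in $U$ exactly when all its incoming labels are in $\{0,1\}$ and an odd number of them equal $1$. For such a $v$ and a neighbour $u$, there are two cases.

- If $m_{u\to v}=1$, then $m_{v\to u}=1$, and so $u\in U$.
- If $m_{u\to v}=0$, then $m_{v\to u}=\infty$, and $u$ also receives $\infty$ from another neighbour. In particular $u\notin U$.

Thus, for $v\in U$, $\deg_Uv$ is the number of incoming labels equal to $1$, which is odd. Moreover, every vertex of $\partial U$ receives at least two labels $\infty$.

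At $o$, the numbers of incoming labels $1$, $\infty$ and $*$ are independent Poisson variables with means $t'$, $s'$ and $\sigma'$. Hence
$$
\Pr[o\in U]=p_\infty,\qquad E[\deg_Uo;\,o\in U]=t'p_1,\qquad \Pr[o\in\partial U]\le1-e^{-s'}(1+s').
$$
Since $ce^{-s'}=w$, we obtain
$$
c\,E\chi_U(o)\ge s-\tfrac12tt'-c+w+s'w .
$$
Adding the primed version gives (4). ∎

### B. Upper Bound on the Hull Dimension

**Lemma 6.** $\limsup\eta E\nu\le\Psi(c,c')$.

*Proof.* Put $T=\lceil\eta^{-1/2}\rceil$. Let $\Pi_1,\dots,\Pi_T$ be independent vertex sets, each containing every vertex independently with probability $\eta$. Let $\mathcal K_i$ be the space of kernel vectors vanishing on $\Pi_1\cup\dots\cup\Pi_i$. Choose $\iota$ independently and uniformly from $\{0,\dots,T-1\}$, and set
$$
F_\eta(c,c')=\eta\,E\dim\mathcal K_\iota .
$$
The expected number of pinned vertices is at most $T(c+c')$, so $F_\eta=\eta E\nu+o(1)$. Define
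$$
\alpha=\frac{\eta}{c}\,\#\{\text{sources free in }\mathcal K_\iota\},\qquad
\alpha'=\frac{\eta}{c'}\,\#\{\text{checks free in }\mathcal K_\iota\}.
$$

*Step 1: the derivative.* Differentiating the Poisson weights shows that $\partial_cF_\eta$ is the expected change in dimension when one source is added. In particular $|\partial_cF_\eta|\le1$. Exchangeability and the identity
$$
\frac{\Pr[K=j]}{j+1}=\frac{\eta}{c}\Pr[K=j+1]
$$
show that the new source is free with probability $E\alpha$. Lemma 1 therefore gives
$$
\partial_cF_\eta=E\alpha-1+\Pr[1_N\perp\mathcal K_\iota],
$$
where $N$ contains each check independently with probability $\eta$.

To bound the last probability, we may take $N$ to be the set of checks in $\Pi_{\iota+1}$. The probability that $N$ contains no free check is at most $Ee^{-c'\alpha'}$.

Suppose instead that $1_N\perp\mathcal K_\iota$ and $N$ contains a free check $j$. Then the following event $B_j$ occurs: $j$ is free in $\mathcal K_\iota$, but every $x\in\mathcal K_\iota$ that vanishes on $N\setminus\{j\}$ has $x_j=0$. Given $\Gamma$, this event is independent of $\{j\in N\}$. It also implies that $j$ is free in $\mathcal K_\iota$ but not in $\mathcal K_{\iota+1}$. The spaces $\mathcal K_i$ decrease, so this can happen for at most one value of $\iota$. Thus $\Pr[B_j\mid\Gamma]\le1/T$. Summing over $j$ gives
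$$
\partial_cF_\eta\le E\alpha-1+Ee^{-c'\alpha'}+c'/T .\tag{7}
$$

*Step 2: a linear bound.* By Lemma 2, a source with $\ell$-label $\infty$ is free unless its ball contains a pinned vertex. A source with $\ell$-label $0$ or $1$ is not free. Each vertex is pinned with probability at most $T\eta\to0$. Applying local convergence and then letting $\ell\to\infty$, we find that the distance from $\alpha$ to the interval $[p_\infty,p_\infty+p_*]$ tends to zero in $L^1$. We may therefore write
$$
\alpha=p_\infty+p_*X+o_{L^1}(1),\qquad \alpha'=p'_\infty+p'_*X'+o_{L^1}(1),
$$
with random variables $X,X'\in[0,1]$ that depend on $\eta$ and $\theta$.

By convexity and (3),
$$
e^{-s'-\sigma'y}\le e^{-s'}\big(1-y(1-e^{-\sigma'})\big)=1-p_0-p_*y\qquad(0\le y\le1).\tag{8}
$$
Inserting this in (7) and in its primed version gives, for each fixed $\theta$,
$$
\begin{aligned}
\partial_cF_\eta&\le p_\infty-p_0+p_*\,(EX-EX')+o(1),\\
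\partial_{c'}F_\eta&\le p'_\infty-p'_0-p'_*\,(EX-EX')+o(1).
\end{aligned}\tag{9}
$$

*Step 3: cancellation.* Call a compact $C^1$ curve in $(0,\infty)^2$ *admissible* if $f$ is $C^1$ along it and
$$
\dot c\ge0,\qquad\dot c'\ge0,\qquad p_*\dot c=p'_*\dot c' .
$$
Along such a curve the unknown term $EX-EX'$ in (9) cancels. Lemma 3(c) then gives $\limsup\dot F_\eta\le\dot\Psi$ at each point. The derivatives $\dot F_\eta$ are uniformly bounded. By Fatou's lemma, the excess
$$
\mathcal E(\theta)=\limsup_{\eta\to0}F_\eta(\theta)-\Psi(\theta)
$$
is therefore nonincreasing along admissible curves. It is also continuous, because the $F_\eta$ are uniformly Lipschitz and $f$ is continuous.

First let $\theta\notin\mathcal S$, with parameters $t,t'$ as in Lemma 3(b). Substitute $(\lambda t,\lambda t')$ in (5) for $0<\lambda\le1$. Both $c$ and $c'$ increase with $\lambda$, and $ww'\le1$ throughout. By Lemma 3(b), $p_*=p'_*=0$ along this curve and $f$ is smooth along it. Every compact piece is thus admissible. As $\lambda\to0$, both $c$ and $c'$ tend to zero, and so does $\mathcal E$. Hence $\mathcal E(\theta)\le0$.

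Now let $\theta\in\mathcal S$. Follow backwards from $\theta$ the integral curve of the vector field
$$
(\dot c,\dot c')=\frac{(p'_*,\,p_*)}{p_*+p'_*},
$$
which is analytic on $\mathcal S$. Both coordinates decrease, their sum decreases at unit speed, and $cc'>1$ throughout. The maximal backward solution therefore has a finite lifetime and converges to a point $\theta_0\in(0,\infty)^2$. By maximality, $\theta_0\notin\mathcal S$. Every compact piece of the curve is admissible when run forwards. Continuity now gives $\mathcal E(\theta)\le\mathcal E(\theta_0)\le0$. ∎

Lemmas 5 and 6 complete the proof of Theorem 4.

### C. A Special Case of the Formula

At rate $1/2$ the fixed point has a single parameter. Let $t^*=0.63923\ldots$ solve $t(1+\tanh t)=1$, and put $c^*=e^{1-t^*}=1.4344\ldots$

**Corollary 7.** *Fix $c>0$. For $0<t\le t^*$, put $s=t\tanh t$ and $z=s+t$. If $c\le c^*$, put $w=z$. If $c>c^*$, let $w\ge1$ solve $we^{-w}=ze^{-z}$. In either case exactly one $t$ satisfies $c=we^s$. For this $t$, define*
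$$
\psi(c)=\frac{s+w+sw-t^2/2}{c}-1 .
$$
*Then $\psi(c)$ is the limit in probability of each of the following:*

*(i) $\nu/n$ for the $(n,k,\eta)$ pre-code with $k/n\to1/2$ and $k\eta\to c$;*

*(ii) $n^{-1}\dim_{GF(2)}\ker(I+A)$, where $A$ is the adjacency matrix of $G(n,c/n)$.*

*Proof.* For $c=c'$ the iterates of (2) are symmetric, so $f$ is symmetric. Lemma 3(b) shows that $(c,c)\notin\mathcal S$ exactly when $c\le c^*$. In that range $c=ze^s$ is strictly increasing in $t$.

For $c>c^*$, equations (2) and (3) give $s=t\tanh t$, $c=we^s$ and
$$
z=\frac{\sigma}{e^\sigma-1}<1,\qquad w=\frac{\sigma}{1-e^{-\sigma}}>1 .
$$
As $\sigma$ ranges over $(0,\infty)$, these are exactly the pairs $z<1<w$ with $ze^{-z}=we^{-w}$. Both $z$ and $t$ decrease in $\sigma$, while
$$
\frac{d}{d\sigma}(\ln w+z)=\frac1\sigma\left(1-\frac{(\sigma/2)^2}{\sinh^2(\sigma/2)}\right)>0 .
$$
Hence $\ln c=\ln w+z-t$ is strictly increasing in $\sigma$, which proves uniqueness. Since $\psi(c)=\Psi(c,c)/(2c)$, part (i) follows from Theorem 4.

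For (ii), take $\eta=1/n'$ with $n'=n/c$, and repeat the proof with a single class of Poisson($c/\eta$) vertices. The local limit is the Poisson($c$) tree. The proof of Lemma 5 gives the lower bound $\Psi(c,c)/2$. In the proof of Lemma 6 we now have $X=X'$, so
$$
\frac{dF_\eta}{dc}\le p_\infty-p_0+o(1).
$$
For $c\ne c^*$, the quantity $p_\infty-p_0$ is the derivative of the continuous function $\Psi(c,c)/2$. Integrating from zero gives the matching upper bound. Concentration follows from vertex exposure. ∎

## IV. Hull Dimension at Larger Densities

Sendrier's law [6], which is also the limiting corank law of a uniform symmetric binary matrix, is
$$
\pi_j=\pi_0\prod_{i=1}^j\frac1{2^i-1},\qquad \pi_0=\prod_{i\ge1}(1+2^{-i})^{-1}=0.4194\ldots
$$

**Theorem 8.** *Suppose $k/n\to R\in(0,1)$ and $1/n\le\eta\le\eta_0$ for a fixed $\eta_0<1$. Put $\omega_n=n\eta-\ln n-\ln\ln n$.*

*(i) If $\omega_n\to-\infty$, then $\nu\to\infty$ in probability.*

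*(ii) If $\omega_n\to\omega\in(-\infty,+\infty]$, then $\nu$ converges in law to $Y+Z$, where $Y$ is Poisson with mean $\mu=R(1-R)e^{-\omega}$ and $Z$ is independent of $Y$ with law $\pi$. In particular,*
$$
\Pr[\mathcal C\text{ is LCD}]\to\pi_0e^{-\mu}.
$$

Let $\mathcal K^\circ$ be the space of kernel vectors that vanish on all isolated edges, that is, on all components with exactly two vertices. We write $\mathbf 1$ for the all-one vector.

**Lemma 9.** *In the setting of Theorem 8, suppose $\omega_n$ is bounded below. There is $\epsilon=\epsilon(R,\eta_0)>0$ such that the following hold with probability tending to one.*

*(a) Every nonzero vector of $\mathcal K^\circ$ has at least $\epsilon n$ ones on the sources and at least $\epsilon n$ ones on the checks.*

*(b) Every solution of $Mx=\mathbf 1$ has at least $\epsilon n$ ones on the checks.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 8.* We follow the corank under vertex exposure, a method that goes back to [16] for symmetric matrices. Let $\Gamma_m$ be the graph on all checks and the first $m$ sources. Its nullity is $Y_m+Z_m$, where $Y_m$ counts its isolated edges and $Z_m=\dim\mathcal K^\circ$. The factorial moments of $Y_k$ are
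$$
E(Y_k)_r=(k)_r(h)_r\,\eta^r(1-\eta)^{rn-r^2-r}.
$$
In case (i), $EY_k\to\infty$ and $E(Y_k)_2\sim(EY_k)^2$, so Chebyshev's inequality proves the claim. In case (ii), the moments tend to $\mu^r$, so $Y_k$ converges in law to $Y$.

Assume (ii), and let $m<k$ with $k-m$ fixed. Lemma 9 applies to $\Gamma_m$. Add source $m+1$, with neighbour set $N$. It touches an isolated edge with probability at most $\eta EY_m=o(1)$. It creates one with probability $EY_{m+1}/(m+1)=o(1)$.

Let $M$ be the matrix of $\Gamma_m$. Over $GF(2)$ we have $x^TMx=\mathbf 1\cdot x$. Hence $\mathbf 1\perp\ker M$, and there is a $\xi$ with $M\xi=\mathbf 1$; this is Sutner's theorem [17].

The new source is free exactly when some $x$ satisfies $Mx=1_N$ and $1_N\cdot x=1$. Whenever $Mx=1_N$,
$$
1_N\cdot x=x^TMx=\mathbf 1\cdot x=\xi\cdot1_N .
$$
By Lemma 1, the nullity therefore falls by one if $1_N\not\perp\ker M$. It rises by one if $1_N\perp\ker M$ and $\xi\cdot1_N=1$. Otherwise it is unchanged.

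Write $\|x\|$ for the weight of $x$ on the checks. For $y\in\{0,\xi\}$,
$$
E\big[(-1)^{y\cdot1_N}\mathbb 1\{1_N\perp\mathcal K^\circ\}\,\big|\,\Gamma_m\big]=2^{-Z_m}\sum_{x\in\mathcal K^\circ}(1-2\eta)^{\|x+y\|}.
$$
On the event of Lemma 9, this is $2^{-Z_m}+o(1)$ for $y=0$ and $o(1)$ for $y=\xi$, uniformly. Thus, up to an expected total variation error of $o(1)$ given $\Gamma_m$, we have $Y_{m+1}=Y_m$, and $Z_{m+1}$ is drawn from $Q(Z_m,\cdot)$, where
$$
Q(j,j-1)=1-2^{-j},\qquad Q(j,j)=Q(j,j+1)=2^{-j-1}.\tag{10}
$$

We next prove tightness. Fix $J\ge1$. If $Z_m\ge J$ and Lemma 9(a) holds, then at least a fraction $\epsilon$ of the sources is free. If source $m$ is free, its addition raised the nullity. Exchangeability and (10) therefore give
$$
\epsilon\Pr[Z_m\ge J]\le\Pr[Z_m=Z_{m-1}+1\ge J]+o(1)\le2^{-J}+o(1).\tag{11}
$$

The chain $Q$ is irreducible, aperiodic and reversible with respect to $\pi$. Apply (11) at $m=k-L$, and (10) to the last $L$ steps. The total variation distance between the law of $(Y_k,Z_k)$ and the product of the law of $Y_k$ with $\pi$ then has upper limit at most
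$$
2^{-J}/\epsilon+\max_{j<J}\|Q^L(j,\cdot)-\pi\|_{\rm TV}.
$$
Letting $L\to\infty$ and then $J\to\infty$ proves (ii). ∎

## V. Numerical Results

Table I lists rounded values from Corollary 7. They are evaluations of the formula, not simulations.

**Table I. Limiting hull dimension per symbol at rate 1/2**

| $t$ | branch | $c$ | $\psi(c)$ |
|---|---|---|---|
| $0.2$ | $w=z$ | $0.249$ | $0.077$ |
| $0.4$ | $w=z$ | $0.643$ | $0.102$ |
| $t^*$ | $w=1$ | $1.434$ | $0.058$ |
| $0.4$ | $w>1$ | $1.912$ | $0.027$ |
| $0.2$ | $w>1$ | $2.746$ | $0.006$ |

Small components give an independent check. The only trees on at most four vertices for which $I+A$ is singular are the single edge and the star with three leaves. Each has nullity one. Together they contribute
$$
\frac c2e^{-2c}+\frac{c^3}6e^{-4c}=\frac c2-c^2+\frac76c^3+O(c^4)
$$
per vertex, which agrees with the expansion of $\psi$ at zero.

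## VI. Conclusion

For the $(n,k,\eta)$ pre-code with limiting rate in $(0,1)$, we have determined how far the code and its dual are from spanning the whole space in two density ranges. At constant mean degrees the deficiency is linear in $n$, with the coefficient given by Theorem 4. From the window $n\eta=\ln n+\ln\ln n+O(1)$ upwards, with $\eta$ bounded away from $1$, it is bounded in probability and obeys Theorem 8.

We have not treated rates tending to one, or the growth rate of $\nu$ between these two ranges. Ensembles with prescribed degrees also remain open. Their recursions would need a separate continuity analysis in place of Lemma 3.

## Appendix A: Proof of Lemma 3

Put $z=s+t$. At any fixed point in $\Delta$ all six coordinates are positive, and
$$
w=ce^{-s'},\qquad t=ce^{-w'}\cosh t',\qquad s=ce^{-w'}\sinh t'.\tag{12}
$$
It follows that $s=t\tanh t'$ and $z=we^{-\sigma'}$. Call a fixed point *complete* if $\sigma=\sigma'=0$, and *incomplete* otherwise. Substitution shows that the complete fixed points are exactly those given by (5) with $t,t'>0$. If $f(\theta)$ is complete, it is the only fixed point in $\Delta$, since no other point of $\Delta$ dominates it.

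*Incomplete fixed points are nondegenerate.* Let $\phi(x)=x/(e^x-1)$. For $x>0$ this function is decreasing, and
$$
\phi(x)^2e^x=\frac{(x/2)^2}{\sinh^2(x/2)}<1,\qquad \phi(x)e^x=\phi(x)+x>1 .
$$
At an incomplete fixed point, $z=\sigma/(e^{\sigma'}-1)$ and $w=ze^{\sigma'}$. Hence
$$
zz'=\phi(\sigma)\phi(\sigma')<1<ww'\le cc'.\tag{13}
$$

By symmetry we may assume $\sigma\le\sigma'$. Then $zw'\le\phi(\sigma)^2e^\sigma<1$. Put $\kappa=z'w-1$. We have
$$
\kappa=\phi(\sigma)\big(\phi(\sigma')+\sigma'\big)-1\le\phi(\sigma)\sigma' .
$$
Therefore
$$
z\kappa\le\sigma\phi(\sigma)\phi(\sigma')\le\sigma\phi(\sigma)^2,\qquad
zz'(1+\kappa)=\phi(\sigma)^2\phi(\sigma')^2e^{\sigma'}<\phi(\sigma)^2 .
$$
Adding these gives
$$
zz'(1+\kappa)+z\kappa<(1+\sigma)e^{-\sigma}<1 .\tag{14}
$$

Put $\tau=\tanh t$, so that $\tau\le z$, $s'=\tau t'$ and $z'=(1+\tau)t'$. By (14), $\tau\kappa<1$. Thus
$$
1-s'w=\frac{1-\tau\kappa}{1+\tau}>0,\qquad 1-sw'>tw'>0,
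$$
where the second inequality uses $zw'<1$.

Linearizing (12) at fixed $\theta$ gives
$$
\dot w=-w\dot s',\qquad\dot t=-t\dot w'+s\dot t',\qquad\dot s=-s\dot w'+t\dot t',
$$
together with the primed equations. Eliminating $\dot w,\dot w',\dot s,\dot s'$ leaves $\dot t=g\dot t'$ and $\dot t'=g'\dot t$, where $g,g'>0$ and
$$
g=s+\frac{t^2w'}{1-sw'}<z,\qquad
g'=s'+\frac{t'^2w}{1-s'w}=z'\Big(1+\frac{\kappa}{1-\tau\kappa}\Big).
$$
If $\kappa\le0$, then $gg'<zz'<1$. If $\kappa>0$, then (14) gives
$$
gg'<\frac{zz'(1+\kappa)}{1-z\kappa}<1 .
$$
The linearized system therefore has only the zero solution. By the implicit function theorem, every incomplete fixed point extends to a locally unique analytic branch of fixed points in the interior of $\Delta$.

*Part (a).* Let $\theta_j\to\theta$. Any limit point $\tilde f$ of $f(\theta_j)$ is a fixed point at $\theta$, so $\tilde f\ge f(\theta)$. If $\theta\notin\mathcal S$, this forces equality. If $\theta\in\mathcal S$, then $f(\theta_j)$ lies below the analytic branch through $f(\theta)$, which again forces equality.

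Thus $f$ is continuous and $\mathcal S$ is open. Near a point of $\mathcal S$, local uniqueness shows that $f$ coincides with the analytic branch. The bound $cc'>1$ is in (13).

*Part (b).* Suppose $\theta\notin\mathcal S$. By (3), the iterates of (2) have $\sigma_\ell,\sigma'_\ell>0$. Both sequences tend to zero, and
$$
\frac{\sigma_{\ell+1}\sigma'_{\ell+1}}{\sigma_\ell\sigma'_\ell}\to ww' .
$$
Hence $ww'\le1$.

Conversely, take $t,t'$ in (5) with $ww'\le1$. Let $\theta_\lambda$ be the parameter obtained from $(\lambda t,\lambda t')$. For $0<\lambda<1$ the corresponding complete fixed point has $ww'<1$. Consider the set of $\lambda\in(0,1)$ with $\theta_\lambda\notin\mathcal S$.

- It contains all small $\lambda$, because $cc'<1$ there.
- It is relatively closed, because $\mathcal S$ is open.
- It is open. At any of its points, $f$ equals the complete fixed point, so $ww'<1$. This inequality persists nearby by continuity, and (13) then excludes $\mathcal S$.

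The set is therefore all of $(0,1)$. Since $\mathcal S$ is open, $\theta_1\notin\mathcal S$ as well.

*Part (c).* Consider
$$
B=c\,(e^{-w'}\sinh t'+e^{-s'}-1)+c'(e^{-w}\sinh t+e^{-s}-1)-tt'+sw'+s'w .
$$
Equations (12) say that the partial derivatives of $B$ in $s,t,w,s',t',w'$ vanish. At a fixed point, $B$ equals the expression (4), and $\partial_cB=p_\infty-p_0$. The chain rule proves the formula along every $C^1$ family of fixed points.

*Part (d).* Let $\tau=\tanh t$ and $\tau'=\tanh t'$. Under (5), the Jacobian determinant of $(\ln t,\ln t')\mapsto(\ln c,\ln c')$ is
$$
\big(1+tt'(1-\tau^2)\big)\big(1+tt'(1-\tau'^2)\big)-tt'\big(1-(\tau-\tau')^2\big)\ge1-tt' .
$$
This is positive when $ww'=1$. Near such a parameter $\theta_0$ there is therefore an analytic branch $\tilde f$ of complete fixed points. By (b), it equals $f$ where $\tilde w\tilde w'<1$, while parameters with $\tilde w\tilde w'>1$ lie in $\mathcal S$. Both open sets meet every neighbourhood of $\theta_0$, because $\tilde w\tilde w'$ increases strictly along rays in $(t,t')$.

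Suppose $\Psi$ were analytic at $\theta_0$. It would then equal $B(\tilde f)$ near $\theta_0$. By (c), at nearby points of $\mathcal S$ we would have
$$
\tilde p_\infty-p_\infty=\tilde p_0-p_0,\qquad \tilde p'_\infty-p'_\infty=\tilde p'_0-p'_0 .\tag{15}
$$
At such a point $\tilde f\ge f$ and $\tilde f\ne f$. By (2), strict inequality in one coordinate propagates to all six. Hence $y=(\tilde p_\infty-p_\infty)/p_*$ and its primed version $y'$ lie in $(0,1)$.

Inequality (8) is strict on $(0,1)$, so $\tilde p_0-p_0>p_*y'$. By (15), this gives $y>y'$. The primed argument gives $y'>y$, a contradiction. ∎

## Appendix B: Proof of Lemma 9

Put $d=n\eta$, $c=k\eta$, $c'=h\eta$, $\beta=\min(R,1-R)/2$ and $\delta=\beta/8$. For large $n$,
$$
d\ge\ln n,\qquad nde^{-d}=O(1),\qquad c,c'\in[\beta d,d].
$$
A vertex has an even number of neighbours in a given $i$-set on the other side with probability
$$
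\rho_i=\tfrac12\big(1+(1-2\eta)^i\big).
$$
There is $\gamma=\gamma(\delta,\eta_0)<1$ such that $1-\rho_i\le\gamma$ for all $i$, and $\rho_i\le\gamma$ whenever $i\eta\ge\delta$.

Write $x=(u,y)$ for the source and check parts of a vector. Fix $y$ of weight $|y|<\epsilon n$. If $Mx=0$ then $u=Py$, and if $Mx=\mathbf 1$ then $u=\mathbf 1+Py$. In both cases $u$ is determined by the columns of $P$ in the support of $y$. The remaining columns are independent of $u$. Each must have even overlap with $u$ in the first case, and odd overlap in the second.

Choose $\epsilon$ so small that
$$
\sum_{j<\epsilon n}\binom nj\gamma^{(\beta-\epsilon)n}\to0 .
$$
A union bound proves (b). It also excludes kernel vectors with $|y|<\epsilon n$ and $|u|\ge\delta/\eta$, and likewise with $u$ and $y$ exchanged.

Since $\delta/\eta=o(n)$, it remains to exclude vectors of $\mathcal K^\circ$ whose weights $i=|u|$ and $j=|y|$ satisfy $1\le i,j<\delta/\eta$. By symmetry assume $r=i-j\ge0$. Each source in the support has a neighbour in the support, and each vertex outside the support has an even number of neighbours in it. Also
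$$
\rho_j\le1-j\eta(1-\eta)^{j-1}\le e^{-j\eta+j^2\eta^2}.
$$
The expected number of kernel vectors with weights $(i,j)$ is thus at most
$$
\frac{k^i}{i!}\frac{h^j}{j!}(j\eta)^i\rho_j^{\,k-i}\rho_i^{\,h-j}
\le\frac{k^i}{i!}\frac{h^j}{j!}(j\eta)^ie^{-cj-c'i+2d\eta i^2}
\le b_j^{\,j}\,\big(de^{-\beta d/2}\big)^r,\tag{16}
$$
where
$$
b_j=\frac{e^2\,nde^{-d}\,e^{4d\eta j}}{j}.
$$
The last step uses $j^i/i!\le e^j$, $1/j!\le(e/j)^j$, $i^2\le2j^2+2r^2$ and $r\eta<\delta$.

We bound $b_j$ using $4d\eta j\le d/4$.

- If $d\ge2\ln n$, then $b_j\le e^2nde^{-3d/4}=o(1)$.
- If $d<2\ln n$ and $4d\eta j\le1$, then $b_j=O(1/j)$.
- If $d<2\ln n$ and $4d\eta j>1$, then $j>n/(4d^2)$, so $b_j=O(d^2n^{-1/2})=o(1)$.

Hence $b_j^{\,j}\le\max(C/j,1/2)^j$ for a constant $C$ and all large $n$. This bound is summable in $j$. The terms of (16) with $r\ge1$ therefore sum to $o(1)$.

By dominated convergence, it suffices to treat $i=j$ for each fixed $j$. If $d\ge2\ln n$, the bound (16) already tends to zero. Suppose $d<2\ln n$, and consider the graph induced on the support.

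If this graph has more than $j$ edges, the first bound in (16) gains a factor $O(\eta)$. Otherwise it is a perfect matching. Since the vector lies in $\mathcal K^\circ$, these matching edges are not isolated in $\Gamma$. Some outside vertex then has a neighbour in the support, and by parity it has at least two. This gains a factor $O(n\eta^2)$. Both factors tend to zero, which proves (a). ∎

## References

[1] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, pp. 2551–2567, 2006.

[2] P. Wang, G. Mao, Z. Lin, M. Ding, W. Liang, X. Ge, and Z. Lin, "Performance analysis of Raptor codes under maximum-likelihood (ML) decoding," arXiv:1501.07323, 2015.

[3] F. Lázaro, G. Liva, G. Bauch, and E. Paolini, "Bounds on the error probability of Raptor codes under maximum likelihood decoding," arXiv:1809.01515, 2018.

[4] J. L. Massey, "Linear codes with complementary duals," *Discrete Math.*, vol. 106/107, pp. 337–342, 1992.

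[5] M. M. Wilde and T. A. Brun, "Optimal entanglement formulas for entanglement-assisted quantum coding," *Phys. Rev. A*, vol. 77, 064302, 2008.

[6] N. Sendrier, "On the dimension of the hull," *SIAM J. Discrete Math.*, vol. 10, no. 2, pp. 282–293, 1997.

[7] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," arXiv:1906.05757, 2019.

[8] C. Bordenave, M. Lelarge, and J. Salez, "The rank of diluted random graphs," *Ann. Probab.*, vol. 39, no. 3, pp. 1097–1121, 2011.

[9] M. Glasgow, M. Kwan, A. Sah, and M. Sawhney, "The exact rank of sparse random graphs," arXiv:2303.05435, 2023.

[10] R. van der Hofstad, N. Müller, and H. Zhu, "The rank of sparse symmetric matrices over arbitrary fields," arXiv:2301.12978, 2023.

[11] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," in *Proc. 22nd IEEE FOCS*, 1981, pp. 364–375.

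[12] J. Salez, "Spectral atoms of unimodular random trees," arXiv:1609.09374, 2016.

[13] J. Jung, J. Lee, and M. Yu, "Sharp threshold for universality of cokernels of classical random matrix models over the $p$-adic integers," arXiv:2603.12879, 2026.

[14] B. Forrest and N. Manno, "Lights Out on a random graph," arXiv:2108.07349, 2021.

[15] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge Univ. Press, 2024.

[16] K. P. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, no. 2, pp. 395–413, 2006.

[17] K. Sutner, "Linear cellular automata and the Garden-of-Eden," *Math. Intelligencer*, vol. 11, pp. 49–53, 1989.
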